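\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\lp}{\lessapprox}
\newcommand{\gp}{\gtrapprox}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{The Critical Spectral Ratio for Online Estimation\\ of Principal Eigenspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An online algorithm for principal components analysis estimates the $K$ dimensional principal eigenspace of a stream in $\R^d$ while keeping only a small summary of the past. When the samples are not identically distributed, the difficulty depends on the spectral ratio $R=\lambda_K/\lambda_{K+1}$. We prove that, for a universal $\varepsilon>0$ and $\log^5d\le K\le d^{\varepsilon}$, \emph{every} algorithm with $d^{1+\varepsilon}$ bits of memory needs $R\gtrsim\log K\log d$. We also give an algorithm with memory $Kd\,\mathrm{polylog}(d)$ that succeeds once $R\gtrsim\log^2d$. When $K$ is a small power of $d$, the critical ratio is therefore $\Theta(\log^2d)$, and the best one-pass factor for low-rank approximation in spectral norm is $\Theta(\log d)$. The lower bound follows from a general principle: a small memory cannot find a signal whose correlation matrix over time has a lower triangular part diagonally similar to that of the noise.
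\end{abstract}

\section{Introduction}

Principal components analysis (PCA) replaces a data set by its projection on the leading $K$ eigenvectors of the covariance matrix. These eigenvectors take $Kd$ numbers to write down, whereas the covariance matrix takes $d^2$. For data that arrive over time or at several sites, one would like to store and transmit little more than the former.

Fan et al.~\cite{fan} showed that averaging local rank-$K$ projections can be as accurate as PCA on the pooled data. Tarzanagh, Faradonbeh and Michailidis~\cite{tfm} carried this over to streams with the algorithm \textsc{Odpca}, which averages first over nodes and then over time. Their guarantee concerns i.i.d.\ samples, and their fusion center accumulates a $d\times d$ matrix. This leaves a basic question. If about $Kd$ numbers are all that survives from one time step to the next, and the data may change with time, which principal eigenspaces can still be recovered?

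Sketches such as Frequent Directions~\cite{fd} have an error proportional to the sum of the trailing eigenvalues, so they need a spectral ratio $R$ that is polynomial in $d$. The closest earlier work is that of Price and Xun~\cite{px}. For $K=1$ and arbitrary streams of length $N$, they proved that $R\gtrsim\log N\log d$ suffices in nearly linear memory, and they left general $K$ open. Kacham and Woodruff~\cite{kw} reduced the condition to $R\gtrsim\log^2d$. In these results one logarithm pays for a random start. The other comes from a maximal inequality, and it is natural to suspect that it is an artifact of the analysis. The lower bounds in these papers do not decide the matter. They apply to mergeable summaries, to squared error below order $R^{-2}$, or to Oja's rule with a fixed step size.

Our main result is that, for eigenspaces, both logarithms are necessary. An arbitrary algorithm with $d^{1+\varepsilon}$ bits misses a principal direction almost completely unless $R\gtrsim\log K\log d$. To show that this is sharp when $K$ is a power of $d$, we also give an algorithm for every $K$ under the condition $R\gtrsim\log^2d$.

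Both bounds concern the \emph{lower triangular part} of the Gram matrix of the stream. Its powers can be applied in one pass, and this gives the algorithm. Conversely, we hide a signal among many decoys whose triangular part is conjugate to that of the signal by a diagonal matrix. Any attempt to amplify the signal then amplifies the decoys nearly as much, even though the full correlation matrix of the signal can be larger by a factor $\log K\log d$. Most of the work lies in proving this for algorithms that are not linear.

Section~\ref{sec:2} sets up the model, and Section~\ref{sec:3} describes the algorithm. Section~\ref{sec:4} states the results and constructs the correlation matrices. Section~\ref{sec:5} proves the principle behind the lower bound.

\section{Problem Formulation}\label{sec:2}

At each time $t\in[T]$, each of $m$ nodes receives $n$ vectors in $\R^d$. Let $X$ be the matrix of all $N=Tmn$ vectors, written as rows in order of arrival. The stream is arbitrary, but it is independent of the coins of the algorithm. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A=X^\top X$, let $R=\lambda_K/\lambda_{K+1}$, and let $\Pi$ be the projection on the top $K$ eigenvectors.

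An \emph{online algorithm with $B$ bits} may compute and communicate without limit during a time step, and it has free access to a random string. Between time steps, the joint state of all nodes and the center takes at most $2^B$ values. At the end it outputs a rank-$K$ orthogonal projection $\widehat\Pi$. The case $m=n=1$ is the usual one-pass model. The error is $\|\widehat\Pi-\Pi\|$, the sine of the largest principal angle. The distance $\Delta$ of~\cite{tfm} lies between $\sqrt2$ and $\sqrt{2K}$ times this error.

Throughout, $\|\cdot\|$ is the spectral norm, $|\cdot|$ is the Euclidean or Frobenius norm, $s_i$ is the $i$-th singular value, and $\re S=(S+S^*)/2$. The symbol $\lesssim$ hides a universal constant. We use chi-square tail bounds freely, along with the following fact~\cite{ds}. The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie between $\sqrt a-\sqrt b-t$ and $\sqrt a+\sqrt b+t$, each bound failing with probability at most $e^{-t^2/2}$.

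\section{Algorithm}\label{sec:3}

Let $d\ge2$, $q=\lceil\log_2(8d)\rceil$ and $k=110q^2K$. We assume $k\le d$, since otherwise $A$ can be stored. Algorithm~\ref{alg} is a chain of $q+1$ stages with independent randomness. Each stage keeps $9k$ combinations of its input rows and passes a residual stream to the next stage.

\begin{algorithm}[ht]
\caption{Triangular power method.}\label{alg}
Give each stage its own $C=0_{9k\times9k}$, $H=0_{9k\times d}$ and $S_1=\dots=S_q=0_{d\times9k}$\;
Draw a standard Gaussian $\Omega\in\R^{d\times9k}$\;
\For{each arriving vector $x$}{
 \For{stage $0,1,\dots,q$}{
  \eIf{this is stage $0$}{$a\leftarrow\Omega^\top x$\;}{
   Draw $a\sim\mathcal N(0,I_{9k})$\;
   \lFor{$i=1,\dots,q$}{$(a,S_i)\leftarrow(S_i^\top x+\frac12|x|^2a,\ S_i+xa^\top)$}}
  Append the row $(a^\top,x^\top)$ to $[C\ H]$, and multiply on the left by an orthogonal matrix that turns the last row into $(0,x'^\top)$\;
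  Keep the other rows as $[C\ H]$, and set $x\leftarrow x'$\;}}
Output the projection $\widehat\Pi$ on the top $K$ eigenvectors of $\widehat A=\sum_{\text{stages}}H^\top H$\;
\end{algorithm}

The state consists of $O(Kd\log^4d)$ numbers. In a network it is handed from node to node, so each node sends that many numbers per time step.

The analysis of a stage uses the randomized range finder~\cite{hmt}, a Landau--Kolmogorov inequality for dissipative operators (cf.~\cite{chernoff}), and the dyadic bound for triangular truncation~\cite{kp}. Powers of the triangular part of a Gram matrix were used for moment estimation in~\cite{kv}.

\begin{lem}\label{lem:stage}
Let a stage have input matrix $X$ and output matrix $X'$. Then $H^\top H+X'^\top X'=X^\top X$. With probability at least $1-2e^{-k/2}$, stage $0$ satisfies $\|X'\|^2\le25\sum_{i>k}s_i(X)^2$, and any other stage satisfies $\|X'\|^2\le55q^2\mu$, where $\mu=k^{-1}\sum_{i\le k}s_i(X)^2$.
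\end{lem}

\begin{proof}
Let $L$ be the lower triangular matrix with $L+L^\top=XX^\top$. The appended vectors $a$ are the rows of $FG$, where $G$ is standard Gaussian with $9k$ columns, $F=X$ in stage $0$, and $F=L^q$ otherwise. For an orthogonal $O$,
\begin{equation}\label{eq:rot}
O\begin{pmatrix}0&0\\FG&X\end{pmatrix}=\begin{pmatrix}C&H\\0&X'\end{pmatrix}.
\end{equation}
This gives the first claim. It also shows that $\|X'\|=|X^\top u|$ for some $u$ with $|u|\le1$ and $G^\top F^\top u=0$.

Split the singular value decomposition of $F$ into its first $k$ terms and the rest, $F=U_1D_1W_1^\top+U_2D_2W_2^\top$, padding with zeros if necessary. With the stated probability, $s_k(W_1^\top G)\ge\sqrt k$ and $|D_2W_2^\top G|\le4\sqrt k|D_2|$. Then $G^\top F^\top u=0$ forces $|D_1U_1^\top u|\le4|D_2|$, so
\begin{equation}\label{eq:range}
|F^\top u|^2\le25\sum_{i>k}s_i(F)^2 .
\end{equation}
This settles stage $0$.

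For the other stages, let $m_j$ denote the mean of the top $j$ singular values, which is a unitarily invariant norm. We claim that $m_k(L)\le(q+1)\mu$. The squared row norms of $X$ sum to at most $d\mu$. Mark the rows at which their running sum reaches a new positive multiple of $\mu$. The marked rows and the runs between them form at most $2d+1\le2^{q-1}$ consecutive groups. The diagonal of $L$ contributes at most $\mu/2$ to $m_k(L)$. The other entries within runs contribute at most $\mu$, since the Gram matrix of a run has trace at most $\mu$. Halving the list of groups repeatedly writes the remaining part as a sum of $q-1$ matrices. Each is obtained from a block diagonal part of $XX^\top$ by zeroing some rows and columns, so each contributes at most $\mu$. This proves the claim.

Horn's inequality and the inequality of means give $s_j(L^q)\le m_j(L)^q$. Use $m_j(L)\le(q+1)\mu$ for $k<j\le d^2$, and $m_j(L)\le|L|/\sqrt j\le d\mu/\sqrt j$ for larger $j$. We get $\sum_{j>k}s_j(L^q)^2\le2d^2((q+1)\mu)^{2q}$. By \eqref{eq:range}, $\beta:=|(L^\top)^qu|^{1/q}\le2(q+1)\mu$.

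Finally, $e^{-tL^\top}$ is a contraction for $t\ge0$, because $L+L^\top\succeq0$. Hence the Taylor polynomial of degree $q-1$ of $e^{-tL^\top}u$ has norm at most $2$ on $[0,h]$, where $h=q/(e\beta)$. Markov's inequality for polynomials gives $|L^\top u|\le4q^2/h=4eq\beta$. Thus $|X^\top u|^2=2u^\top L^\top u\le16e\,q(q+1)\mu\le55q^2\mu$.
\end{proof}

\section{Theoretical Analysis}\label{sec:4}

We begin with the guarantee for the algorithm.

\begin{thm}\label{thm:up}
For every stream, with probability at least $1-d^{-10}$, Algorithm~\ref{alg} satisfies
\[
\|X(I-\widehat\Pi)\|^2\le111q^2\lambda_{K+1},\qquad\|\widehat\Pi-\Pi\|\le111q^2/R .
\]
\end{thm}

\begin{proof}
Let $e_j$ be the squared norm of the output of stage $j$. The input of each stage is independent of its randomness, and its scatter matrix is dominated by $A$. Lemma~\ref{lem:stage} gives $e_0\le25d\lambda_{K+1}$ and $e_j\le e_{j-1}/2+55q^2\lambda_{K+1}$. Therefore $0\preceq A-\widehat A\preceq(110q^2+4)\lambda_{K+1}I$. Since $\lambda_{K+1}(\widehat A)\le\lambda_{K+1}$, we get $\|(I-\widehat\Pi)A\|\le111q^2\lambda_{K+1}$. This implies both bounds.
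\end{proof}

\paragraph{Precision.} Call a stream \emph{bounded} if it has $d^{O(1)}$ nonzero rows and $d^{-O(1)}\le\lambda_{K+1}\le\lambda_1\le d^{O(1)}$. On such a stream, skip zero rows and round the state to multiples of $2^{-w}$ after each row. With high probability all stored numbers are at most $d^{O(q)}$. Orthogonal maps do not amplify errors, so \eqref{eq:rot} holds up to an error $\rho=d^{O(q)}2^{-w}$. In the proof of Lemma~\ref{lem:stage} we then have $|G^\top F^\top u|\le\rho$, which adds $d^{O(1)}\rho^{1/q}$ to the bounds. Thus $O(\log^2d)$ bits per number suffice.

\medskip
The main result is the converse. In it, $o(1)$ refers to $d\to\infty$ and is uniform over algorithms.

\begin{thm}\label{thm:low}
There is a universal $\varepsilon>0$ with the following property. For $\log^5d\le K\le d^\varepsilon$ and any $m,n$, there is a random stream such that, for every online algorithm with $B\le d^{1+\varepsilon}$ bits, with probability $1-o(1)$ the stream is bounded and
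\[
R\gtrsim\log K\log d,\qquad\|\widehat\Pi-\Pi\|\ge1-o(1).
\]
\end{thm}

Since $\|X(I-\widehat\Pi)\|^2\ge\lambda_K\|\widehat\Pi-\Pi\|^2$, the two theorems have the following consequence.

\begin{cor}
Fix $0<a<\varepsilon$ and let $K=\lceil d^a\rceil$. Consider bounded streams and any memory size $B$ with $Kd\log^7d\le B\le d^{1+\varepsilon}$. The smallest spectral ratio that guarantees error at most $1/2$ with probability $2/3$ is $\Theta(\log^2d)$. The smallest factor $\alpha$ for which $\|X(I-\widehat\Pi)\|\le\alpha\,s_{K+1}(X)$ can be guaranteed with probability $2/3$ is $\Theta(\log d)$.
\end{cor}

Theorem~\ref{thm:low} comes from a statement about correlation matrices. Call two real symmetric $J\times J$ matrices $(\Gamma,\Gamma')$ with unit diagonals a \emph{$D$-similar pair} if $\Gamma\succeq0$, $\frac12I\preceq\Gamma'\preceq2I$, and there are $p_1,\dots,p_J\in[1,D]$ with
\begin{equation}\label{eq:sim}
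\Gamma_{ji}=\frac{p_j}{p_i}\,\Gamma'_{ji}\qquad\text{for all } i\le j .
\end{equation}

\begin{thm}\label{thm:red}
There is a universal $\varepsilon>0$ with the following property. Let $(\Gamma,\Gamma')$ be a $D$-similar pair of size $J$, with $\operatorname{rank}\Gamma\le K$ and $J,D,K\le d^\varepsilon$. There is a random stream such that, for every online algorithm with $B\le d^{1+\varepsilon}$ bits, with probability $1-o(1)$ the stream is bounded and
\[
R\gtrsim\|\Gamma\|,\qquad\|\widehat\Pi-\Pi\|^2\ge1-O(1/\|\Gamma\|)-o(1).
\]
\end{thm}

This is proved in Section~\ref{sec:5}. The simplest pair has $\Gamma_{ji}=1$ and $\Gamma'_{ji}=3^{-|j-i|}$, and it shows that $R\gtrsim\log d$ is necessary even for $K=1$. The next lemma gains a second logarithm. It starts from a finite version of a classical phenomenon: a dissipative operator can be similar to a self-adjoint one~\cite{nf}.

\begin{lem}\label{lem:pair}
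For all integers $q,h\ge1$ there is a $D$-similar pair with
\[
J=2\cdot4^{h+6}q^3h,\qquad D\le4q^2h^2e^{2\pi q},\qquad\|\Gamma\|\gtrsim qh .
\]
\end{lem}

\begin{proof}
Let $w=qh$. Let $S\in\mathbb C^{w\times w}$ be lower triangular, with diagonal entries $\zeta_j=1/h+\mathrm ij/w$ and all entries below the diagonal equal to $2/h$. Then $\re S=q\,uu^*$ for the constant unit vector $u$, and $\|S\|\le4q$.

Write $S=W\diag(\zeta_j)W^{-1}$ with $W$ unit lower triangular. The eigenvector equation shows that the partial sums $c_l$ of column $j$ of $W$ obey
\[
c_j=1,\qquad c_l=c_{l-1}\Big(1+\frac{2q}{\mathrm i(j-l)}\Big)\quad(l>j).
\]
Hence $|c_l|^2\le\prod_{a\ge1}(1+4q^2/a^2)\le e^{2\pi q}$, and the entries of $W$ are at most $2e^{\pi q}$ in modulus. The rows of $W^{-1}$ are left eigenvectors and obey the same recursion in reverse order. So the condition number of $W$ is at most $4w^2e^{2\pi q}$.

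For $|z|\le1$ define
\[
\chi_l(z)=2^l\sqrt{1-z},\qquad\Phi_S(z)=\sum_{l=0}^{h-1}\big(S^{-1}+\chi_l(z)I\big)^{-1},
\]
so that $|\arg\chi_l|\le\pi/4$. Define $\Phi_\zeta$ in the same way with $\diag(\zeta_j)$ in place of $S$. Both functions are analytic in the disc and continuous on its closure, and $\Phi_S=W\Phi_\zeta W^{-1}$. Sums and inverses preserve the property $\re(\cdot)\succeq0$, so both functions have it. At $z=0$ both have norm at most $\sum_l2^{-l}\le2$.

The real part of $\Phi_\zeta$ is bounded. The angle between $1/\zeta_j$ and $\chi_l$ is at most $3\pi/4$, so $|1/\zeta_j+\chi_l|\ge\max(|1/\zeta_j|,|\chi_l|)/\sqrt2$. Therefore $\varphi=(1/\zeta_j+\chi_l)^{-1}$ satisfies $|\varphi-\zeta_j|\le3|\chi_l|$ and $|\varphi|\le3/|\chi_l|$. Thus $\re\varphi\le1/h+3\min(|\chi_l|,1/|\chi_l|)$, and summing over $l$ gives $\re\Phi_\zeta\preceq13I$.

The real part of $\Phi_S$ is large near $z=1$. Put $n_0=4^{h+6}q^2$. If $z=e^{\mathrm it}$ with $|t|\le1/n_0$, then $|\chi_l|\le1/(64q)$. Each term of $\Phi_S$ is then within $2|\chi_l|\|S\|^2\le q/2$ of $S$, so $u^*(\re\Phi_S)u\ge qh/2$.

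Take a singular value decomposition $W=UPV^*$. Then $U^*\Phi_SU=P(V^*\Phi_\zeta V)P^{-1}$. Let $\mathcal T$ and $\mathcal T'$ be the block lower triangular Toeplitz matrices, with $n_0$ block rows, formed from the Taylor coefficients of $U^*\Phi_SU$ and $V^*\Phi_\zeta V$. By Parseval's identity, $\re\mathcal T\succeq0$ and $0\preceq\re\mathcal T'\preceq13I$. Testing on the vector whose blocks all equal $U^*u/\sqrt{n_0}$ gives $\|\re\mathcal T\|\gtrsim qh$, because the Fej\'er kernel has mass bounded below on $|t|\le1/n_0$.

Delete the diagonal blocks, which have norm at most $2$, to obtain $L$ and $L'$. Set
\[
\Gamma=I+(L+L^*)/30,\qquad\Gamma'=I+(L'+L'^*)/30 .
\]
These matrices satisfy the required spectral bounds. They satisfy \eqref{eq:sim} with the $p_j$ running periodically through the diagonal of $P/s_w(P)$. Finally, replace each complex entry by its real $2\times2$ representation.
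\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Take $q=\lfloor\frac\varepsilon{10}\log d\rfloor$ and $h=\lfloor\frac18\log_2K\rfloor$ in Lemma~\ref{lem:pair}. For large $d$ we have $D\le d^\varepsilon$, and $J\le K$ because $K\ge\log^5d$. Apply Theorem~\ref{thm:red}.
\end{proof}

Two questions remain open. For $1<K=d^{o(1)}$ our upper and lower bounds differ, and we do not treat memory between $d^{1+\varepsilon}$ and $d^2$.

\section{Proof of the Similarity Principle}\label{sec:5}

We now prove Theorem~\ref{thm:red}. Write $a\lp b$ if $a\le d^{C\varepsilon}b$ for large $d$, where $C$ is universal and does not depend on $\varepsilon$. Only finitely many such constants occur, and $\varepsilon$ is taken small relative to all of them. Put
\[
\eta=d^{-1/32},\qquad k=\lceil d^{1/8}\rceil .
\]
Let $b$, $N_0$ and $N_1$ be the smallest powers of two that are at least $\sqrt d$, $\eta d$ and $100d$, respectively. We fix the coins of the algorithm. We present one vector per time step and fill the other $mn-1$ places with zeros.

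\subsection{The stream}

Let $\theta=J/d$ and $\lambda=\|\Gamma\|\le J$. Write $\Gamma=FF^\top$, where $F\in\R^{J\times K}$ has orthogonal columns, possibly zero, and its first column $f$ has $|f|^2=\lambda$. Let $v_1,\dots,v_K$ be independent $\mathcal N(0,\theta I_d)$ vectors. The \emph{signal} is $y_j=\sum_iF_{ji}v_i$ for $j\le J$.

We add an index that is never streamed, by setting $y_{J+1}=v_1$. This extends $\Gamma$ by $\Gamma_{J+1,j}=f_j$. Put $p_{J+1}=4JD$ and extend $\Gamma'$ by \eqref{eq:sim}. Its new off-diagonal row has norm at most $1/4$, so the extended $\Gamma'$ has eigenvalues in $[1/4,9/4]$.

The \emph{decoys} are $M=\lfloor d/J\rfloor$ independent centered Gaussian sequences of $J+1$ vectors, each with covariance $\theta\Gamma'\otimes I_d$, independent of the $v_i$. Let $Y_j^\circ\in\R^{M\times d}$ have their $j$-th vectors as rows, and let $Y_j$ be $Y_j^\circ$ with the row $y_j^\top$ appended. We write $Y$ for all these hidden variables, including the $v_i$.

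The stream has $J$ \emph{phases}. Given $Y$, phase $j$ consists of $N_1$ independent samples from $\mathcal N(0,2I+Y_j^\top Y_j)$. After the last phase we append the vectors $\sqrt{N_1J}\,v_i$ for $2\le i\le K$.

The following hold with probability $1-o(1)$. The sample covariance of each phase lies between half and twice its mean. The stacked matrix of all decoys has squared norm $O(J)$. The squared singular values of $(v_1,\dots,v_K)$ lie in $[J/2,2J]$. On this event the stream is bounded, and $A\succeq\frac12N_1\lambda\sum_iv_iv_i^\top$. Moreover, the quadratic form of $A$ is $O(N_1J)$ on unit vectors orthogonal to the $v_i$. Hence $R\gtrsim\lambda$ and $|(I-\Pi)v_1|^2\lesssim|v_1|^2/\lambda$. It remains to prove that, with probability $1-o(1)$,
\begin{equation}\label{eq:goal}
|\widehat\Pi v_1|\lp\eta^{1/4}.
\end{equation}

Similarity enters through one identity. For a fixed $\gamma\in\R^M$, define
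\[
\nu_j=(-p_j\gamma,\,1)\in\R^{M+1},\qquad V_j=Y_j^\top\nu_j,\qquad U_j=\Big(I-\frac{\nu_j\nu_j^\top}{|\nu_j|^2}\Big)Y_j .
\]
For $i\le j$, the covariance of a column of $Y_i$ with the same coordinate of $V_j$ is $\theta(-p_j\Gamma'_{ji}\gamma,\Gamma_{ji})$, and this equals $\theta\Gamma_{ji}\nu_i$ by \eqref{eq:sim}. Consequently,
\begin{equation}\label{eq:ind}
(V_j,\dots,V_{J+1})\ \text{ is independent of }\ (U_1,\dots,U_j).
\end{equation}
We will construct a small $\gamma$ for which nearly everything the algorithm has learned concerns the $U_j$. The vector $V_{J+1}$, which is close to $v_1$, then stays hidden.

\subsection{One block of samples}

The first lemma says that, after a few combinations of the rows are set aside, a short message depends only weakly on every other combination. Its role resembles that of the partitions used in lifting theorems~\cite{gpw}. The proof borrows the random noise level from stochastic localization~\cite{eldan}, and the comparison of scores with message length from~\cite{bho}.

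Let $\phi$ be a measurable map from $\R^{b\times d}$ to a set of at most $2^B$ elements. Given $x\in\R^{b\times d}$, take independent standard Gaussian matrices $\Omega_1,\dots,\Omega_{2k}$ and put
\[
x_i=x+(2k)^{-1/2}(\Omega_1+\dots+\Omega_i),\qquad\sigma=\phi(x_{2k}).
\]

\begin{lem}\label{lem:sel}
Let $i$ be uniform on $[k]$ and independent of the $\Omega$'s. There is a rank-$k$ orthogonal projection $P$ on $\R^b$, which is a function of $(i,\sigma,x_i)$ with finitely many values, with the following property. If $f_\omega(x)$ denotes the probability of the outcome $\omega=(i,\sigma,P)$, then for every $x$,
\[
\E\|(I-P)\nabla\log f_\omega(x)\|^2\lesssim B/k+k^3b .
\]
\end{lem}

\begin{proof}
First let $i$ be deterministic. Let $\rho_i$ be the law of $\Omega_i$ given $(\sigma,\Omega_1,\dots,\Omega_{i-1})$, and let $\mu_i$ be its mean. Under this conditioning, $\Omega_i,\dots,\Omega_{2k}$ are exchangeable, so $(\mu_i)$ is a martingale. For $i<2k$, Gaussian integration by parts shows that $\mu_{i+1}$ is the gradient in $\Omega_i$ of $\log\Pr(\sigma\mid\Omega_1,\dots,\Omega_i)$. In particular it is a function of $(i,\sigma,x_i)$.

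Put $h_i=\E\,\mathrm{KL}(\rho_i\|\mathcal N(0,I))$. The chain rule gives $\sum_ih_i\le B$, and
\[
h_i=\tfrac12\E|\mu_i|^2+\E\,\mathrm{KL}(\rho_i\|\mathcal N(\mu_i,I)).
\]
Summing over $i>k$ yields $\E|\mu_{k+1}|^2\le2B/k$. So the numbers $\delta_i=\E|\mu_{i+1}-\mu_i|^2$ satisfy $\sum_{i\le k}\delta_i\le2B/k$. The Gaussian logarithmic Sobolev inequality~\cite{gross} bounds relative entropy by half the relative Fisher information, which gives $h_i\le\frac12\E|\mu_{i+1}|^2$. Hence $\E\,\mathrm{KL}(\rho_i\|\mathcal N(\mu_i,I))\le\delta_i/2$.

Fix a $k^{-1/2}$-net of the rank-$k$ projections in spectral norm, of size $e^H$ with $H\lesssim kb\log k$. Let $P$ be a net point nearest to the projection on the top $k$ left singular vectors of $\mu_{i+1}$. Then $\|(I-P)\mu_{i+1}\|\le2|\mu_{i+1}|/\sqrt k$. Conditioning further on $P$ raises the expected divergence by at most $H$. Therefore
\[
e=\E[\Omega_i\mid\sigma,P,\Omega_1,\dots,\Omega_{i-1}]-\mu_i\quad\text{satisfies}\quad\E|e|^2\le\delta_i+2H .
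\]
Finally, $\nabla\log f_\omega(x)=\sqrt{2k}\,\E[\Omega_i\mid\omega]=\sqrt{2k}\,\E[e+(\mu_i-\mu_{i+1})+\mu_{i+1}\mid\omega]$. By Jensen's inequality and averaging over $i$, the expectation in the statement is at most $6k(12B/k^2+2H)$.
\end{proof}

Write this bound as $\tau d$, so that $\tau\lp\eta^4$. Split the phases into consecutive \emph{blocks} $s=1,\dots,S$ of $b$ samples, where $S\lp\sqrt d$. We realize a block of phase $j$ as $X_s+E'_s$, with
\[
X_s=G_sY_j+E_s
\]
and independent standard Gaussian matrices $G_s,E_s,E'_s$. Given $Y$, the rows of $X_s$ have covariance $\Sigma=I+Y_j^\top Y_j$.

Apply Lemma~\ref{lem:sel} with $x=X_s$ and $x_{2k}=X_s+E'_s$, where $\phi$ maps the block to the next state of the algorithm. This map depends on the preceding state. Call the outcome $\omega_s=(i_s,\sigma_s,P_s)$. Define the symmetric $d\times d$ matrices
\begin{align*}
\Theta_s&=\E\big[\Sigma^{-1}X_s^\top(I-P_s)X_s\Sigma^{-1}-(b-k)\Sigma^{-1}\ \big|\ Y,\sigma_{s-1},\omega_s,P_sX_s\big],\\
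\xi_s&=2k\,\E\big[\Omega_1^\top P_s\Omega_1-kI\ \big|\ \sigma_{s-1},X_s\big].
\end{align*}
The first is the score for $\Sigma$ that remains once $P_sX_s$ is known. The second estimates its drift, up to sign, and can be computed without knowing $Y$. Let $\E_s$ denote expectation given $Y$ and all earlier blocks.

\begin{lem}\label{lem:score}
The following hold.
\begin{enumerate}
\item[(a)] $\E_s\Theta_s^2\preceq\tau db\,I$ and $\E_s\|\Theta_s\|^2\lesssim\tau d^2$.
\item[(b)] $\E_s(e^\top\Theta_se)^2\lesssim b^2$ for every unit vector $e$.
\item[(c)] $\E_s\Theta_s=-\E_s\xi_s$ and $|\xi_s|\le3k^{3/2}b$.
\end{enumerate}
\end{lem}

\begin{proof}
Drop the index $s$. For a fixed projection $P$, the matrices $PX$ and $(I-P)X$ are independent. Given $\omega$ and $PX$, the law of $(I-P)X$ is therefore its Gaussian law tilted by $f_\omega(X)$. Integrating by parts shows that $\Theta$ is the conditional expectation of $\Sigma^{-1}X^\top(I-P)\nabla\log f_\omega(X)$.

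The rows of $X\Sigma^{-1}$ have covariance $\Sigma^{-1}\preceq I$, and Lemma~\ref{lem:sel} holds for every value of $X$. Since $\Theta$ is symmetric, $\E_s|\Theta e|^2=\E_s|\Theta^\top e|^2\le\tau d\,\E_s|X\Sigma^{-1}e|^2\le\tau db$. Likewise $\E_s\|\Theta\|^2\le\tau d\,\E_s\|X\Sigma^{-1}\|^2\lesssim\tau d^2$. This is (a). For (b), the definition bounds $|e^\top\Theta e|$ by a conditional expectation of $|X\Sigma^{-1}e|^2+b$.

For (c), let $\bar P(x)$ be the mean of $P$ given $X=x$. Integration by parts in $\Omega_1$ gives $\xi_{ll'}=\sum_{a,a'}\partial_{x_{al}}\partial_{x_{a'l'}}\bar P_{aa'}(X)$. Integration by parts in $X$ then gives
\[
\E_s\xi=\E_s[\Sigma^{-1}X^\top PX\Sigma^{-1}-k\Sigma^{-1}]=-\E_s\Theta .
\]
If $|H|=1$, then $\langle\xi,H\rangle=2k\,\E\langle P,\Omega_1H\Omega_1^\top-\Tr(H)I_b\rangle$. This is at most $2k\sqrt k\sqrt{b^2+b}$ by the Cauchy--Schwarz inequality.
\end{proof}

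\subsection{Adding up the blocks}

A \emph{pattern} is a pair of sets $\cR\subset\cF\subset[S]$ with $b\cdot\#\cF\lp\eta^2d$. The blocks in $\cF$ will be revealed completely. For a pattern and a set $I$ of blocks, put
\[
\Theta_I=\sum_{s\in I\setminus\cF}\Theta_s,\qquad\Xi_I=\eta^{-2}\sum_{s\in I\cap\cR}\xi_s .
\]
Let $\cE(\cR,\cF)$ be the event that $\|Y_j\|\lp1$ for all $j\le J+1$, and that every initial segment $I$ of every phase satisfies
\begin{equation}\label{eq:good}
\|\Theta_I\|\lp d,\qquad\|\Theta_I+\Xi_I\|\lp\eta d .
\end{equation}
The constants in these definitions are those produced by the next proof.

\begin{lem}\label{lem:pat}
With probability $1-o(1)$, the event $\cE(\cR,\cF)$ holds for some pattern.
\end{lem}

\begin{proof}
Put each block in $\cR$ independently with probability $\eta^2$, and let $\E_s$ average over this choice too. Let $\cF=\cR\cup\{s:\|\Theta_s\|>\eta d\}$. By Lemma~\ref{lem:score}(a), each block is in $\cF$ with conditional probability $\lp\eta^2$. So this is a pattern with probability $1-o(1)$, by Markov's inequality. Part (b) gives $\|\E_s\Theta_s\|\lesssim b$ and $\|\E_s[\Theta_s1_{s\in\cF}]\|\lp\eta b$.

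The matrix Freedman inequality~\cite{tropp} concerns a symmetric $d\times d$ martingale started at zero, with increments of norm at most $L$ and predictable quadratic variation of norm at most $w$. It states that the norm ever exceeds $t$ with probability at most $2d\exp(-t^2/(2w+2Lt/3))$. Apply it to the centered versions of $\Theta_s1_{s\notin\cF}$, with $L=2\eta d$ and $w=S\tau db\lp\eta^4d^2$. All their partial sums have norm $\lp\eta d$ with probability $1-o(1)$.

The martingale with increments $\eta^{-2}1_{s\in\cR}\xi_s-\E_s\xi_s$ has expected squared Frobenius norm at most $9S\eta^{-2}k^3b^2\lp d^{31/16}=\eta^2d^2$. By Doob's inequality, its partial sums are also $\lp\eta d$ with probability $1-o(1)$. Since $\E_s\Theta_s=-\E_s\xi_s$ and $Sb\lp d$, the bounds \eqref{eq:good} follow.
\end{proof}

Call an event \emph{negligible} if its probability is at most $d^{O(1)}e^{-\eta^2d}$. There are at most $3^S$ patterns, and $S\lp\sqrt d$. It is therefore enough to fix a deterministic pattern, write $\cE$ for its event, and prove \eqref{eq:goal} on $\cE$ outside a negligible event.

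For $s\notin\cF$, let $a_s$ be a fixed $b\times k$ orthonormal basis of the range of $P_s$. For $s\in\cF$, let $a_s=I_b$. The \emph{record} of block $s$ is
\[
(\omega_s,\ a_s^\top G_s,\ a_s^\top X_s).
\]
Records are used only in the analysis, and the algorithm does not see them.

Group the blocks into consecutive \emph{rounds} of $N_0$ samples. There are $\lp1/\eta$ rounds. Let $Z_r\subset\R^d$ be spanned by the eigenvectors of the matrices $\Xi_I$ with eigenvalues of modulus above $\eta^2d$, where $I$ ranges over the first $r$ rounds. This space is determined by the records of those rounds. A round has $|\Xi_I|\le3\eta^{-2}k^{3/2}N_0$, so it adds $O(d^{9/16})$ dimensions.

Let $I$ be an initial segment of a phase that ends with round $r$. By \eqref{eq:good}, on $\cE$,
\begin{equation}\label{eq:light}
|\Theta_Iv|\lp\eta d\,|v|\qquad\text{for all }v\perp Z_r .
\end{equation}

\subsection{Keeping the signal hidden}

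Say that $\gamma\in\R^M$ \emph{fits} a round $r$ of phase $j$ if the vectors $\nu_i=(-p_i\gamma,1)$ satisfy
\begin{equation}\label{eq:fit}
\begin{aligned}
a_s^\top G_s\nu_j&=0&&\text{for all blocks $s$ of the round},\\
z^\top Y_i^\top\nu_i&=0&&\text{for all }z\in Z_r\cap Z_{r-1}^\perp\text{ and }j\le i\le J+1 .
\end{aligned}
\end{equation}
These are affine equations in $\gamma$. Let $C_r\subset\R^M$ be the span of their coefficient vectors over the first $r$ rounds, so that $\dim C_r\lp\eta^2d$. Let $\gamma_r\in C_r$ be the solution of least norm for the first $r$ rounds, when a solution exists, with $\gamma_0=0$. It is determined by the records and by the restrictions of the $Y_i$ to $Z_r$.

Suppose that $\gamma_r$ exists, and use it to define $\nu_i,U_i,V_i$. Let $j$ be the phase of round $r+1$, with $j=J$ if $r$ is the last round. Let $\cG_r$ consist of the records of the first $r$ rounds, the restrictions of all the $Y_i$ to $Z_r$, and $U_1,\dots,U_j$.

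Define the \emph{reference law} as follows. Regard $Z_r$ and $\gamma_r$ as constants. Draw $Y$ from its Gaussian prior, conditioned only on these restrictions and on $U_1,\dots,U_j$. Then continue the run from the recorded state. By \eqref{eq:fit}, the vectors $V_j,\dots,V_{J+1}$ are orthogonal to $Z_r$. By \eqref{eq:ind}, under the reference law their components in $Z_r^\perp$ have their unconditional centered Gaussian law.

\begin{lem}\label{lem:transfer}
Suppose that an event has reference probability $O(e^{-\eta^{3/2}d})$ for every value of $\cG_r$. Then its intersection with $\cE\cap\{\gamma_r\text{ exists}\}$ is negligible.
\end{lem}

\begin{proof}
As a function of $Y$, the likelihood of the record of a block $s$ in phase $i$ is proportional to
\[
\exp\big(-\tfrac12|a_s^\top X_s-a_s^\top G_sY_i|^2\big)\,h_s(Y_i).
\]
Here $h_s=1$ for $s\in\cF$. Otherwise $h_s$ is the mean of $f_{\omega_s}(X_s)$ over the $b-k$ unrecorded row combinations, which are independent $\mathcal N(0,I+Y_i^\top Y_i)$ vectors. By \eqref{eq:fit}, the exponential factor depends on $Y_i$ only through $U_i$. So the true law of $Y$ given $\cG_r$ has density proportional to $\prod_sh_s$ with respect to the reference law.

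Parametrize the reference law of $Y$ affinely by a standard Gaussian vector $\zeta$. The linear part of this map has squared norm $\lp1/d$. Write the density as $e^{u(\zeta)}$. We next bound $u$ from below around the true value of $\zeta$.

Let $I$ be the set of recorded blocks of phase $i$. Put $\Sigma(y)=I_d+y^\top y$, $\Sigma=\Sigma(Y_i)$ and $N'=(b-k)\cdot\#(I\setminus\cF)$. Jensen's inequality, applied to the Gaussian likelihood ratio of the unrecorded rows, gives
\[
\sum_{s\in I}\log\frac{h_s(y)}{h_s(Y_i)}\ge\ell(y)-\ell(Y_i),
\]
where
\[
\ell(y)=-\tfrac12\Tr\big[\Sigma(y)^{-1}(N'\Sigma+\Sigma\Theta_I\Sigma)\big]-\tfrac{N'}2\log\det\Sigma(y).
\]
We have $\nabla\ell(Y_i)=Y_i\Theta_I$. Since $\|\Sigma(y)^{-1}\|\le1$ and $\|y\Sigma(y)^{-1/2}\|\le1$, the Hessian of $\ell$ has norm $O(N'+\|N'\Sigma+\Sigma\Theta_I\Sigma\|)$ everywhere. On $\cE$ this is $\lp d$.

With $U_i$ fixed, $Y_i$ can move only by matrices of the form $\nu_iw^\top$. The gradient in these directions has norm $|\Theta_IV_i|/|\nu_i|$, which is $\lp\eta d$ by \eqref{eq:light} and \eqref{eq:fit}. Summing over phases, on $\cE$ the true $\zeta$ satisfies
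\begin{equation}\label{eq:flat}
u(\zeta+\delta)\ge u(\zeta)-\alpha|\delta|-\beta|\delta|^2\quad\text{for all }\delta,
\end{equation}
with deterministic $\alpha\lp\eta\sqrt d$ and $\beta\lp1$.

Let $Q_tu(\zeta)=\inf_\delta\{u(\zeta+\delta)+|\delta|^2/(2t)\}$. Bobkov, Gentil and Ledoux~\cite{bgl} proved that $\|e^{Q_tu}\|_{1+t}\le\|e^u\|_1$ under the standard Gaussian measure. This holds for bounded $u$, and by truncation for $u$ bounded above, as ours is. Take $t=1/(2\beta+2)$, so that \eqref{eq:flat} implies $Q_tu(\zeta)\ge u(\zeta)-\alpha^2/4$. Then the true conditional probability that \eqref{eq:flat} holds and $u>\Lambda$ is at most
\[
e^{-t\Lambda}\int_{\{Q_tu\ge u-\alpha^2/4\}}e^{(1+t)u}\ \le\ e^{\alpha^2-t\Lambda}.
\]
This is negligible for some $\Lambda\lp\eta^2d$. Where $u\le\Lambda$, true probabilities are at most $e^\Lambda$ times reference probabilities, and $e^{\Lambda-\eta^{3/2}d}\le e^{-\eta^2d}$ when $\varepsilon$ is small.
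\end{proof}

\begin{lem}\label{lem:gamma}
On $\cE$, outside a negligible event, every $\gamma_r$ exists and $|\gamma_r|^2\lp\eta^{1/2}$.
\end{lem}

\begin{proof}
Assume that $\gamma_r$ exists and $p_{J+1}|\gamma_r|\le1$. We show that on $\cE$, outside a negligible event, $\gamma_{r+1}$ exists and $|\gamma_{r+1}|^2-|\gamma_r|^2\lp\eta^{3/2}$, with a constant independent of $r$. There are $\lp1/\eta$ rounds, so for small $\varepsilon$ the assumption persists and the lemma follows.

Let round $r+1$ lie in phase $j$. Stack its matrices $G_s,E_s,X_s$ into $G,E,X$, and let $G^\circ$ be the first $M$ columns of $G$. Let $a$ be the block diagonal matrix of its $a_s$, and let the columns of $Z'$ be an orthonormal basis of $Z_{r+1}\cap Z_r^\perp$. Both $a$ and $Z'$ have $\lp\eta^2d$ orthonormal columns. Given the earlier records, both are functions of $X$ and independent noise.

If $\delta\perp C_r$, then $\gamma_r+\delta$ fits the earlier rounds. It fits the new round exactly when
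\begin{equation}\label{eq:sys}
p_j\,a^\top G^\circ\delta=a^\top G\nu_j,\qquad p_i\,\theta^{-1/2}(Y_i^\circ Z')^\top\delta=\theta^{-1/2}Z'^\top V_i\quad(j\le i\le J+1).
\end{equation}
We show that the right side has squared norm $\lp\eta^{3/2}d$. We also show that the system, restricted to $C_r^\perp$, has full row rank and least singular value $\gp\sqrt d$. Together these give a solution with $|\delta|^2\lp\eta^{3/2}$, which is orthogonal to $\gamma_r$.

\emph{The right side.} By Lemma~\ref{lem:transfer}, we may work under the reference law and discard events of probability $O(e^{-\eta^{3/2}d})$. Let $\Pi'$ be the projection on $Z_r^\perp$, of rank $d'\ge d/2$. Put
\[
g=G\nu_j/|\nu_j|,\qquad v=V_j/|\nu_j|\sim\mathcal N(0,\theta\Pi'),\qquad W=gv^\top+E\Pi'.
\]
Then $X-W=GU_j+E(I-\Pi')$ is independent of $(g,W,V_j,\dots,V_{J+1})$. Condition on it and on the independent noise. Now $a$ and $Z'$ are functions of $W$. So is the projection $Q$ on the span of the columns of $a$ and $WZ'$, which has rank $\lp\eta^2d$.

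Given $g$, the $d'$ columns of $W$ in an orthonormal basis of $Z_r^\perp$ are independent $\mathcal N(0,I+\theta gg^\top)$ vectors. Except with probability $e^{-cN_0}$, we therefore have $|g|^2\le2N_0$ and $\|W\|^2\le(1+\rho)d'$, with $\rho\lp\sqrt\eta$. Put $x=\theta|g|^2$. On this event, the density of $(g,W)$ with respect to independent standard Gaussians is
\[
(1+x)^{-d'/2}\exp\Big(\frac{\theta|W^\top g|^2}{2(1+x)}\Big)\le e^{\rho d'x/2},\qquad\text{and}\quad\rho d'x\lp\eta^{3/2}d .
\]
Here we used $\log(1+x)\ge x/(1+x)$. For independent $g$ and $W$, the variable $|Qg|^2$ is chi-square given $W$. Its tail bound and the density bound give $|Qg|^2\lp\eta^{3/2}d$ with the required probability. Since $|\nu_j|\le\sqrt2$, this controls $a^\top G\nu_j$.

Given $(g,W)$, the vector $v$ is Gaussian with mean $\theta W^\top g/(1+x)$ and covariance at most $\theta I$. Also $|Z'^\top W^\top g|\le\|W\|\,|Qg|$. Hence $|Z'^\top v|^2/\theta\lp\eta^{3/2}d$. For $i\ge j$, the vector $V_i$ is a multiple of $v$, with coefficient at most $\sqrt2$ in modulus, plus an independent centered Gaussian with covariance at most $2\theta I$. So the same bound holds for $V_i$.

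\emph{The singular value.} Here we use the true law. Let $B_1=G^{\circ\top}a$, and let $B_2$ have the column blocks $\theta^{-1/2}Y_i^\circ Z'$ for $j\le i\le J+1$. The matrix $G^\circ$ is independent of $C_r$, and $N_0+\dim C_r=o(M)$. So the projection of $G^{\circ\top}$ on $C_r^\perp$ has least singular value at least $\sqrt M/2$, except with probability $e^{-cM}$. The same then holds for $B_1$.

Now condition on the $v_i$, on all $G_s,X_s,\omega_s$ up to the end of round $r+1$, and on the restrictions of the $Y_i$ to $Z_r$. This fixes $C_r$, $B_1$ and $Z'$. For the columns $z$ of $Z'$, the vectors $(Y_i^\circ z)_{i\le J+1}$ are conditionally independent and Gaussian. Their precision matrix is $\theta^{-1}\Gamma'^{-1}\otimes I_M$ plus a block diagonal matrix, whose $i$-th block is the sum of $G_s^{\circ\top}G_s^\circ$ over the observed blocks of phase $i$. Outside a negligible event, this matrix has norm $\lp d$.

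Hence $B_2$ is distributed as $B_2'+\kappa B_2''$, where $\kappa\gp1$ and $B_2''$ is standard Gaussian and independent of $B_2'$. Project on the orthogonal complement of $C_r$ and of the ranges of $B_1$ and $B_2'$. This space has dimension at least $M/2$, while $B_2$ has $o(M)$ columns. So the projection of $B_2$ has least singular value at least $\kappa\sqrt M/2$, except with probability $e^{-cM}$.

For any vectors $c_1,c_2$, the projection of $B_1c_1+B_2c_2$ on $C_r^\perp$ therefore has norm at least
\[
\max\big\{\tfrac12\kappa\sqrt M\,|c_2|,\ \ \tfrac12\sqrt M\,|c_1|-\|B_2\|\,|c_2|\big\}.
\]
On $\cE$ we have $\|B_2\|\lp\sqrt d$, so this is $\gp\sqrt d\,(|c_1|+|c_2|)$. The factors $p_i\ge1$ in \eqref{eq:sys} do not decrease the least singular value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $r$ be the last round and $\gamma=\gamma_r$. By Lemma~\ref{lem:gamma}, we may assume that $\cE$ holds and $|\gamma|\lp\eta^{1/4}$. We bound the components of $v_1$ in $Z_r$ and $Z_r^\perp$ separately.

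The vector $V_{J+1}=v_1-p_{J+1}Y_{J+1}^{\circ\top}\gamma$ is orthogonal to $Z_r$. So the component of $v_1$ in $Z_r$ has norm $\lp\eta^{1/4}$.

For the other component, use the reference law and condition also on $v_2,\dots,v_K$. This fixes $\widehat\Pi$, which depends only on these vectors and the last recorded state. Knowing $U_1,\dots,U_J$ is now the same as knowing the matrices
\[
O_j=Y_j^\circ+p_jf_j\,\gamma v_1^\top,\qquad j\le J .
\]
Stack them into a matrix $O$, and stack the vectors $p_jf_j\gamma$ into a vector $h$. On $Z_r^\perp$, the vector $v_1$ is conditionally Gaussian with covariance at most $\theta I$. Its mean is the projection on $Z_r^\perp$ of $O^\top(\Gamma'\otimes I_M+hh^\top)^{-1}h$, where $\Gamma'$ is the original $J\times J$ matrix. On $\cE$, this mean has norm at most $2\|O\|\,|h|\lp\eta^{1/4}$.

The image of the centered part under the rank-$K$ projection $\widehat\Pi$ has squared norm $O(\theta\eta d)\lp\eta$, except with reference probability $e^{-\eta d}$. By Lemma~\ref{lem:transfer}, the bound \eqref{eq:goal} holds on $\cE$ outside a negligible event. A union bound over patterns and Lemma~\ref{lem:pat} complete the proof.
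\end{proof}

\begin{thebibliography}{99}\small
\bibitem{fan} J.~Fan, D.~Wang, K.~Wang, and Z.~Zhu, ``Distributed estimation of principal eigenspaces,'' \emph{Ann. Statist.}, vol.~47, 2019.
\bibitem{tfm} D.~A.~Tarzanagh, M.~K.~S.~Faradonbeh, and G.~Michailidis, ``Online distributed estimation of principal eigenspaces,'' arXiv:1905.07389, 2019.
\bibitem{fd} M.~Ghashami, E.~Liberty, J.~M.~Phillips, and D.~P.~Woodruff, ``Frequent Directions: Simple and deterministic matrix sketching,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
\bibitem{px} E.~Price and Z.~Xun, ``Spectral guarantees for adversarial streaming PCA,'' in \emph{FOCS}, 2024, arXiv:2408.10332.
\bibitem{kw} P.~Kacham and D.~P.~Woodruff, ``Approximating the top eigenvector in random order streams,'' arXiv:2412.11963, 2024.
\bibitem{ds} K.~R.~Davidson and S.~J.~Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
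\bibitem{hmt} N.~Halko, P.-G.~Martinsson, and J.~A.~Tropp, ``Finding structure with randomness,'' \emph{SIAM Rev.}, vol.~53, 2011.
\bibitem{chernoff} P.~R.~Chernoff, ``Optimal Landau--Kolmogorov inequalities for dissipative operators in Hilbert and Banach spaces,'' \emph{Adv. Math.}, vol.~34, 1979.
\bibitem{kp} S.~Kwapie\'n and A.~Pe{\l}czy\'nski, ``The main triangle projection in matrix spaces and its applications,'' \emph{Studia Math.}, vol.~34, 1970.
\bibitem{kv} W.~Kong and G.~Valiant, ``Spectrum estimation from samples,'' \emph{Ann. Statist.}, vol.~45, 2017.
\bibitem{nf} B.~Sz.-Nagy and C.~Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.
\bibitem{gpw} M.~G\"o\"os, T.~Pitassi, and T.~Watson, ``Query-to-communication lifting for BPP,'' in \emph{FOCS}, 2017.
\bibitem{eldan} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol.~176, 2020.
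\bibitem{bho} L.~P.~Barnes, Y.~Han, and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol.~21, 2020.
\bibitem{gross} L.~Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol.~97, 1975.
\bibitem{tropp} J.~A.~Tropp, ``Freedman's inequality for matrix martingales,'' \emph{Electron. Commun. Probab.}, vol.~16, 2011.
\bibitem{bgl} S.~G.~Bobkov, I.~Gentil, and M.~Ledoux, ``Hypercontractivity of Hamilton--Jacobi equations,'' \emph{J. Math. Pures Appl.}, vol.~80, 2001.
\end{thebibliography}
\end{document}
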